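\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EJR}{\mathrm{agrEJR}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Approximate Proportionality for Binary Public Decisions\\
with Arbitrary Constraints and Consistent Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much proportional representation can be guaranteed when binary public issues are tied together by an arbitrary constraint and every voter submits a feasible ballot.
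Let $k$ be the number of issues that must be changed at once in order to move directly between feasible outcomes.
We prove that there is always a feasible outcome in which every group that forms a fraction $\gamma$ of the voters and agrees on $t$ issues has a member satisfied on at least $\alpha^*\gamma t-3k$ issues, where $\alpha^*=(11-\sqrt{61})/5\approx0.638$.
Budgets, conflicts, acyclic prerequisites and rankings all have $k=1$.
The factor $\alpha^*$ is best possible already for $k=1$, and an additive loss linear in $k$ is unavoidable.
If only groups with a feasible deviation may complain, we place the best factor between $\alpha^*$ and $8/9$.
Our main result concerns existence and does not provide an efficient rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a housing cooperative that is about to retrofit its buildings. Its members must decide whether to insulate each roof, whether to install heat pumps, whether to turn a car park into a garden, and so on. Some works require others, some exclude each other, and all draw on one budget. Each member proposes a workable plan, and the cooperative must adopt a single one.

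Two features of this scenario matter to us: \emph{(i)} a like-minded minority expects to get its way on a matching share of the issues, and \emph{(ii)} the constraint has no simple logical form. Regarding \emph{(i)}, the expectation is captured by the agreement-based version of \emph{extended justified representation} (EJR). Regarding \emph{(ii)}, \citet{CGN} show that this axiom can be unsatisfiable under constraints. They recover approximate guarantees when the constraint consists of implications between two decisions and each decision forces few others, and they ask about more expressive constraints. A budget already falls outside their class.

We answer this question for all constraints on binary issues, assuming that ballots are feasible. Call a constraint \emph{$k$-graded} if one can move from any feasible outcome to any other without detours, changing at most $k$ issues at a time. Our main result (Theorem~\ref{thm:main}) is that, for every such constraint, some feasible outcome meets the agreement-EJR entitlements of all groups up to the factor
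\[
\alpha^*=\frac{11-\sqrt{61}}{5}=0.6379\ldots
\]
and an additive loss of $3k$. The factor does not depend on $k$, on the form of the constraint, or on how many decisions a single decision forces. It cannot be improved: it is the reciprocal of the best constant in the centred Hardy--Littlewood maximal inequality \citep{Melas}, and the examples for that inequality translate directly into elections whose feasible outcomes form a cycle. The work lies in showing that no other constraint is worse than the cycle. Table~\ref{tab:results} lists our results.

After reviewing related work in Section~\ref{sec:related}, we present the model in Section~\ref{sec:model} and the negative results in Section~\ref{sec:limits}. Section~\ref{sec:small} treats small groups, Section~\ref{sec:all} proves the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Fairness in unconstrained public decisions was studied by \citet{CFS}. Justified representation \citep{Aziz} was brought to this setting by \citet{FKP}, \citet{SG} and \citet{CGP}.

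Closest to our paper is that of \citet{CGN}, whose model we use. For $k$-restrictive implication constraints, they state guarantees with factor $1/k$ for the method of equal shares (binary issues), and with factors $2/(k+1)$ and $1$ for local search PAV and a variant of MeCorA (consistent ballots, additive loss $k-1$). Our theorem covers a far larger class of binary constraints, on which factor $1$ is impossible. It does not cover their non-binary instances.

Arbitrary constraints are also treated by \citet{MMS} and \citet{MPS}, and more recently by \citet{Sko} and \citet{KPS}. There, a group's entitlement is reduced according to what the other voters could block. This can leave a sizeable group with no entitlement at all, as \citet{Led} notes for rankings. We keep the entitlement of the unconstrained setting. \citet{FMS} approximate the core under matroid, matching and packing constraints. For rankings, \citet{Led} obtains exact guarantees for groups with identical ballots and for the union of a group's agreements, and gives a $\gamma$-fraction of the voters agreement on about a $\gamma/4$-fraction of the pairs on average. \citet{BBFW} prove proportionality for identical voters under linear ranking rules. These results use the structure of the particular constraint.

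On the technical side, $1$-graded constraints are the well-graded families of \citet{DF}. The only external result we need is that of \citet{Melas}. Our greedy choice of disjoint groups and our merging of balls are borrowed from the covering lemmas of Vitali and Cartan. Building a long path by repeatedly heading for a farthest point resembles Chung's argument on induced paths, reported by \citet{ESS}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Ballots & Axiom & Always satisfiable & Not always satisfiable\\
\midrule
consistent & $\alpha$-$\EJR$-$\beta$ & $\alpha=\alpha^*$, $\beta=3k$ (Thm.~\ref{thm:main}) & $\alpha>\alpha^*$ (Prop.~\ref{prop:sharp})\\
consistent & $\alpha$-$\EJR_\C$-$\beta$ & $\alpha=\alpha^*$, $\beta=3k$ (Thm.~\ref{thm:main}) & $\alpha>8/9$ (Prop.~\ref{prop:dev})\\
arbitrary & $\alpha$-$\EJR$-$\beta$ & $\alpha=\alpha^*/2$, $\beta=k/2$ (Prop.~\ref{prop:arb}) & $\alpha>\alpha^*/2$ (Prop.~\ref{prop:arb})\\
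\bottomrule
\end{tabular}
\caption{Results for $k$-graded constraints on $m$ binary issues. The last row assumes that two opposite outcomes are feasible. The negative results hold for $k=1$ and every $\beta=o(m)$.}
\label{tab:results}
\end{table}

\section{The Model}\label{sec:model}

There are $n$ voters $N=\{1,\dots,n\}$ and $m$ binary issues. A \emph{constraint} is a non-empty set $\C\subseteq\{0,1\}^m$ of feasible outcomes. Voter $i$ submits a ballot $b_i\in\{0,1\}^m$, and her \emph{satisfaction} $u_i(w)$ is the number of issues on which $w$ and $b_i$ coincide. Ballots are \emph{consistent} if they all lie in $\C$. A \emph{group} is a non-empty set of voters. It is \emph{$T$-agreeing} if its members' ballots coincide on every issue in $T$.

\subsection{Proportionality via Agreement}

\begin{definition}[$\alpha$-$\EJR$-$\beta$]
An outcome $w\in\C$ provides \emph{$\alpha$-$\EJR$-$\beta$} if, for every set of issues $T$, every $T$-agreeing group $G$ contains a voter $i$ with
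\[
u_i(w)\geq\alpha\cdot|T|\cdot\frac{|G|}{n}-\beta .
\]
\end{definition}

\noindent
The axiom $\alpha$-$\EJR_\C$-$\beta$ of \citet{CGN} is weaker. It makes the same demand only when $G$ has a \emph{deviation}: a non-empty set of at most $|T||G|/n$ issues in $T$, all decided against $G$, whose reversal leads to a feasible outcome. All our positive results therefore apply to it as well.

\subsection{Graded Constraints}

\begin{definition}[$k$-graded constraints]
A constraint $\C$ is \emph{$k$-graded} if, for all distinct $w,w'\in\C$, some feasible outcome can be obtained from $w$ by changing between $1$ and $k$ of the issues on which $w$ and $w'$ differ.
\end{definition}

\noindent
Every constraint is $k$-graded for some $k\leq m$. Intuitively, $k$ measures how coarse the available compromises are.

\begin{example}
Any combination of budgets, conflicts and acyclic prerequisites is $1$-graded: first drop the unwanted projects, dependants first, and then add the missing ones, prerequisites first. Rankings, with one issue per pair of candidates, are $1$-graded through adjacent swaps. Fixed-size committees and matroid bases are $2$-graded. The $k$-restrictive constraints of \citet{CGN} are $k$-graded, since one can change an issue together with the at most $k-1$ issues that this forces. The converse fails badly. The \emph{chain} $\{1^j0^{m-j}:0\leq j\leq m\}$ is $1$-graded, although one decision may force all the others.
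\end{example}

\section{Limits to Justified Representation}\label{sec:limits}

We begin with the additive loss, using a variant of a counterexample of \citet{CGN}.

\begin{example}\label{ex:additive}
The constraint $\{0^k,1^k\}\times\{0,1\}$ is $k$-graded. Let four voters submit its four outcomes. Each outcome leaves one voter with satisfaction $0$, so $\alpha$-$\EJR$-$\beta$ requires $\beta\geq\alpha(k+1)/4$.
\end{example}

\noindent
For the factor, put $K=1/\alpha^*=(11+\sqrt{61})/12=1.5675208\ldots$

\begin{theorem}[{\citealp[Theorem~1 and Proposition~1]{Melas}}]\label{thm:melas}
Take finitely many points $\varphi_i\in\mathbb R$ with masses $\nu_i>0$. Let $A$ be the set of all $t\in\mathbb R$ for which some non-empty index set $G$ has $|t-\varphi_i|\leq\sum_{j\in G}\nu_j$ for all $i\in G$. Then $A$ has measure at most $2K\sum_i\nu_i$. The constant $K$ is best possible, even among configurations for which $A$ is an interval.
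\end{theorem}

\noindent
Let $\Z_m$ consist of the $2m$ outcomes of the form $1^j0^{m-j}$ or $0^j1^{m-j}$. It is $1$-graded and closed under taking opposites. We view its outcomes as equally spaced points on a circle of length $2$, so that Hamming distance is $m$ times circular distance. The \emph{antipode} $z_i$ of voter $i$ is the opposite of her ballot. Her satisfaction is the Hamming distance between the outcome and $z_i$.

\begin{proposition}\label{prop:sharp}
For every $\alpha>\alpha^*$ there is an $\varepsilon>0$ such that, for all large $m$, there are consistent ballots on $\Z_m$ for which no outcome provides $\alpha$-$\EJR$-$\varepsilon m$.
\end{proposition}

\begin{proof}
Fix $\alpha^*<\alpha'<\min(\alpha,1)$ and an integer $q$ with $\alpha(1-2/q)>\alpha'$. By Theorem~\ref{thm:melas} and scaling, there is a configuration with total mass below $\alpha'/q$ whose set $A$ is an interval of length $2/q$. Cover the circle with $q$ copies of it. Replace a point of mass $\nu$ by a bloc of voters whose antipode is the nearest outcome and whose share of the electorate is at least $\nu/\alpha'$. Choose these shares rational, independent of $m$, and summing to $1/q$ within each copy. Thus $n$ is fixed.

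Every outcome $w$ now has a group $G$ with $|G|/n\leq1/q$ and $u_i(w)\leq\alpha'm|G|/n+1/2$ for all $i\in G$. The antipodes of $G$ lie on an arc of at most $2m/q+1$ steps, so $G$ agrees on at least $(1-2/q)m-1$ issues. Its members fall short of $\alpha$ times their entitlement by at least $(\alpha(1-2/q)-\alpha')m/n-O(1)$.
\end{proof}

\noindent
These groups need not have a deviation. Even so, requiring one does not restore factor $1$.

\begin{proposition}\label{prop:dev}
For every $\alpha>8/9$ there is an $\varepsilon>0$ such that, for all large $m$, there are consistent ballots on the $1$-graded constraint $\Z_m\times\{0,1\}$ for which no outcome provides $\alpha$-$\EJR_\C$-$\varepsilon m$.
\end{proposition}

\begin{proof}
Fix a rational $\alpha'\in(8/9,\alpha)$ and a large integer $q$, and put $\delta=2/(3q)$. Place the antipodes of $q$ large blocs $3\delta$ apart on the circle. Each has share $\delta/\alpha'$ and accepts the last issue. In the middle third of each gap, endpoints included, place $q+1$ equally spaced small blocs. Each has share $\delta/(3q\alpha')$ and rejects the last issue. The total share is $\frac{2}{3\alpha'}(\frac43+\frac1{3q})<1$. Round all positions to outcomes and give the remaining voters any feasible ballots.

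Call a group $G$ poor if its members have satisfaction at most $\alpha'm|G|/n+O(1)$. If the outcome is within $\delta$ of a large bloc, that bloc is poor, and one step towards its ballot is a deviation. Otherwise the outcome is in a middle third. Then the two adjacent large blocs form a poor group, and so do one or two adjacent small blocs. One of these groups has the last issue as a deviation. All these groups agree on at least $(1-3\delta)m-1$ issues, and $\alpha(1-3\delta)>\alpha'$ for large $q$.
\end{proof}

\section{Justified Representation for Small Groups}\label{sec:small}

We now fix a $k$-graded constraint. If every outcome is objectionable to some group, then every curve of feasible outcomes is covered by objections. Theorem~\ref{thm:melas} limits the length that the voters can cover, provided that no antipode is close to two distant parts of the curve. Our task is to find curves that exceed this length.

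\subsection{Segments and Tracks}

A \emph{point} is a finite union of intervals $[s,t)\subseteq[0,1)$. We write $|x|$ for its measure and $\bar x$ for its complement, and put $d(x,y)=|x\triangle y|$. We identify issue $j$ with $[\frac{j-1}m,\frac jm)$ and an outcome with the union of its accepted issues. Then $z_i=\bar b_i$ and $u_i(w)=m\cdot d(w,z_i)$. For all points $y,e,y'$ we have
\begin{equation}\label{eq:id}
d(y,e)+d(e,y')=|y'|-|y|+2|y\setminus e|+2|e\setminus y'| .
\end{equation}
To \emph{centre at $o$} is to replace every point $y$ by $y\triangle o$. This preserves distances and complements, and afterwards $|y|=d(o,y)$.

A \emph{segment} is a unit-speed path along which each element of $[0,1)$ changes its membership at most once. We write $y\preceq y'$ if $y$ comes no later than $y'$ on a given path. A point has \emph{depth $j$} if it lies at distance at most $jk/(2m)$ from a feasible outcome.

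\begin{lemma}\label{lem:segment}
A point $x$ of depth $j$ and a feasible outcome $w$ are joined by a segment whose points have depth $j+1$.
\end{lemma}

\begin{proof}
Let $v$ be a feasible outcome nearest to $x$. Move from $v$ to $w$ in feasible steps of at most $k$ issues, performing each step gradually. This is a segment $\Gamma$ of depth $1$. Now start from $x$, and whenever $\Gamma$ switches an element, give that element the status it has in $w$. At the end, gradually switch the elements that still differ from $w$. Every point visited differs from a point of $\Gamma$ only within $x\triangle v$.
\end{proof}

\noindent
Segments to feasible outcomes will always be chosen as in this lemma. Next, give all voters the same positive weight, and write $\mu(F)$ for the total weight of $F\subseteq N$.

\begin{definition}[Covering and tracks]
Let $\theta>0$. A set of voters $F$ \emph{$\theta$-covers} a point $x$ if some group $G\subseteq F$ has
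$d(x,z_i)<\min\{\theta,\mu(G)/(2K)\}$ for all $i\in G$.
A \emph{$\theta$-track} is a map $f$ from an interval or circle to points such that
\[
\operatorname{dist}(t,t')\leq d(f(t),z_i)+d(z_i,f(t'))
\]
for every voter $i$ for whom both summands are less than $\theta$. Its \emph{length} is that of its domain.
\end{definition}

\noindent
A track need not be continuous. The condition holds automatically for a pair $t,t'$ if $d(f(t),f(t'))\geq\min\{2\theta,\operatorname{dist}(t,t')\}$.

\begin{lemma}\label{lem:track}
Let $f$ be a $\theta$-track on an interval, or on a circle longer than $6\theta$. The set of $t$ such that $F$ $\theta$-covers $f(t)$ has outer measure at most $\mu(F)$.
\end{lemma}

\begin{proof}
Fix a voter $i$. For each $t$ with $d(f(t),z_i)<\theta$, take the closed interval with centre $t$ and radius $d(f(t),z_i)$. These intervals meet pairwise, and on the circle they lie in an arc of length at most $6\theta$. Hence they have a common point $\varphi_i$. Apply Theorem~\ref{thm:melas} to the points $\varphi_i$, $i\in F$, with masses $\mu(\{i\})/(2K)$. For the circle, apply it to $q$ consecutive periodic copies and let $q\to\infty$.
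\end{proof}

\noindent
A single segment already gives a guarantee that needs no consistency.

\begin{proposition}\label{prop:arb}
If a $k$-graded constraint contains two opposite outcomes, then for arbitrary ballots some outcome provides $(\alpha^*/2)$-$\EJR$-$(k/2)$. No larger factor can be guaranteed on the chain, even with additive loss $o(m)$.
\end{proposition}

\begin{proof}
Otherwise, by finiteness, every outcome fails with some fixed factor $\alpha/2<\alpha^*/2$. Put $\mu(G)=K\alpha|G|/n$. Then $N$ $1$-covers every point of depth $1$. A segment between the opposite outcomes is a track of length $1$, so $1\leq\mu(N)=K\alpha<1$, a contradiction. For the second claim, note that the chain is one half of $\Z_m$, and repeat the proof of Proposition~\ref{prop:sharp} with all distances halved.
\end{proof}

\subsection{Closing the Circle}

From now on ballots are consistent, so the complement of every antipode is feasible. We use this to double the length of the track. The constraint need not contain a copy of $\Z_m$, and we must disregard elements on which our path may double back. The length lost in this way is recovered exactly, by letting the track pause at points where all nearby antipodes lie off the path.

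\begin{lemma}\label{lem:circle}
Let $\theta=1/9$. If every point of depth $2$ is at distance less than $\theta$ from an antipode, then there is a $\theta$-track on a circle of length $2$ whose points have depth $2$.
\end{lemma}

\begin{proof}
\textbf{The two paths.}
Take $a\in\C$. Some ballot is at distance more than $8\theta$ from $a$. Let $\Gamma$ be the first $8\theta$ of a segment from $a$ to this ballot, with midpoint $c_1$ and endpoint $x$. Choose $p\preceq c_1\preceq p'$ on $\Gamma$, and an antipode $o$ at distance at most $\theta$ from both, so as to minimise
\[
g_1=\tfrac12\bigl(d(p,o)+d(o,p')-d(p,p')\bigr).
\]
Centre at $o$. Then $|p|,|p'|\leq\theta$, and $X_1=p\cap p'$ has measure $g_1\leq\theta$. Write $\|y\|=|y\setminus X_1|$. Let $P$ be $\Gamma$ followed by a segment from $x$ to $\bar o$. From $p'$ onwards, the sets $y\setminus X_1$ increase along $P$.

Let $c_2\succeq p'$ be a point of $P$ with $\|c_2\|=4\theta$. Choose $p'\preceq v\preceq c_2\preceq v'$ on $P$, and an antipode $e$ at distance at most $\theta$ from $v$ and $v'$, so as to minimise the measure $g_2$ of
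\[
X_2=\bigl((v\setminus e)\cup(e\setminus v')\bigr)\setminus X_1 .
\]
The choice $v=v'=c_2$ shows that $g_2\leq\theta$. Let $Q$ be a segment from $\bar o$ to $\bar e$ followed by a segment from $\bar e$ to $a$.

Let $U$ be the complement of $X_1\cup X_2$, and let $M=|U|=1-g_1-g_2\geq7\theta$. A subscript $U$ means that we measure only within $U$. Within $U$ we have $v\subseteq e\subseteq v'$ and $a\cap x=\emptyset$. Moreover,
\begin{align*}
|x|_U&\geq d(p,x)-|p|-g_2\geq2\theta,\\
|v|_U&\geq\|v'\|-|v'\setminus e|-|e\setminus v|\geq2\theta,\\
|U\setminus v'|&\geq1-g_1-\|v\|-|e\setminus v|-|v'\setminus e|\geq2\theta .
\end{align*}

\textbf{A circle of length $2M$.}
On $P$, put $t(y)=|x|_U-d_U(y,x)$ for $y\preceq x$ and $t(y)=|y|_U$ for $y\succeq p'$. The formulas agree where both apply. This function is continuous and non-decreasing from $-|a|_U$ to $M$, and $t(y)=-|y|_U$ for $y\preceq p$. On $Q$, put $t(y)=-|y|_U$. For each value in $[-|a|_U,M]$ choose a point of $P$ with that value, using $c_1$ and $c_2$ for theirs. For each value in $(-M,-|a|_U)$ choose a point of $Q$. We claim that, in $\mathbb R/2M\mathbb Z$, any two chosen points satisfy
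\begin{equation}\label{eq:circle}
d(y,y')\geq\min\{2\theta,\operatorname{dist}(t(y),t(y'))\}.
\end{equation}
This is immediate if both lie on $Q$, both on $\Gamma$, or both on $P$ from $p'$ onwards. If $y\preceq p'$ and $x\preceq y'$ on $P$, then $y'\setminus y$ contains $x\setminus(p\cup p')$, which has measure at least $d(p,x)-2\theta\geq2\theta$.

Now let $y\in P$, and let $y'$ lie on the first segment of $Q$, so that $y'\supseteq\bar e$.
\begin{itemize}
\item If $y\preceq p$, both parameters are given by $-|\cdot|_U$, and \eqref{eq:circle} follows.
\item If $p\preceq y\preceq p'$, then $\|y\|\leq2\theta-2g_1$, while $\|y'\|\geq1-g_1-\|e\|\geq4\theta-g_1$.
\item If $p'\preceq y\preceq v'$, then $y'\setminus y\supseteq U\setminus v'$.
\item If $v'\preceq y$, then $y\cup y'\supseteq U$, so $d_U(y,y')=2M+t(y')-t(y)$.
\end{itemize}
Finally, let $y'$ lie on the second segment of $Q$, so that $y'\subseteq\bar e\cup a$. Let $x^*$ be the earlier of $x$ and $v$. Within $U$ it is disjoint from $y'$. If $y\succeq x^*$, then $d(y,y')\geq|x^*|_U\geq2\theta$. If $y\preceq x^*$, then
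$d_U(y,y')\geq d_U(x^*,y')-d_U(x^*,y)=t(y)-t(y')\geq0$.
This proves \eqref{eq:circle}.

\textbf{Two pauses.}
For $j=1,2$, insert at $t(c_j)$ an arc of length $2g_j$ on which the map is constantly $c_j$. The circle now has length $2$. Suppose that $y$ and $y'$ are both at distance less than $\theta$ from an antipode $z$. By \eqref{eq:circle}, their old parameters are joined by an arc of length at most $d(y,y')<2\theta$. As $|t(c_1)|\leq\theta$ and $3\theta\leq t(c_2)\leq4\theta$, this arc contains at most one $t(c_j)$. If it contains neither, we are done.

Each half of $\Gamma$ has parameter length at least $4\theta-g_1-g_2\geq2\theta$. So if the arc contains $t(c_1)$, then $y$ and $y'$ lie on $\Gamma$, on either side of $c_1$. Minimality of $g_1$ gives $d(y,z)+d(z,y')\geq d(y,y')+2g_1$. If the arc contains $t(c_2)$, then, say, $p'\preceq y\preceq c_2\preceq y'$ on $P$, because $t(p')\leq\theta$ and $M\geq7\theta$. Applying \eqref{eq:id} outside $X_1$ and using minimality of $g_2$ gives
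\[
d(y,z)+d(z,y')\geq\|y'\|-\|y\|+2g_2\geq t(y')-t(y)+2g_2 .
\]
In both cases the track condition holds.
\end{proof}

\begin{theorem}\label{thm:small}
For consistent ballots and a $k$-graded constraint on binary issues, there is a feasible outcome $w$ such that every group $G$ contains a voter $i$ with
\[
u_i(w)\geq m\cdot\min\{\alpha^*|G|/n,\,1/9\}-k .
\]
\end{theorem}

\begin{proof}
Otherwise the statement also fails for some $\alpha<\alpha^*$. With $\mu(G)=2K\alpha|G|/n$, the set $N$ then $\frac19$-covers every point of depth $2$. Lemmas~\ref{lem:track} and~\ref{lem:circle} give $2\leq\mu(N)<2$.
\end{proof}

\noindent
Thus groups of up to a sixth of the electorate can be given the factor $\alpha^*$ whether or not they agree. If $\C$ is listed explicitly, such an outcome is found in polynomial time by sorting the satisfactions for each outcome.

\section{Justified Representation for All Groups}\label{sec:all}

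We now come to our main result.

\begin{theorem}\label{thm:main}
For consistent ballots and a $k$-graded constraint on binary issues, some feasible outcome provides $\alpha^*$-$\EJR$-$3k$.
\end{theorem}

\noindent
The difficulty is that a large group may object at two distant parts of a track. However, a group with a large entitlement agrees on many issues, so its objections are confined to a small region. We enclose such groups in one ball whose diameter is paid for by their weight. We then find a track outside the ball that is too long for the remaining voters.

\subsection{Heavy Groups}

Suppose that the theorem fails. By finiteness it fails with some $\alpha<\alpha^*$ in place of $\alpha^*$. For a group $G$, let $\tau(G)$ be the fraction of issues on which it agrees, and put
\[
\mu(G)=2K\alpha\frac{|G|}{n},\qquad
r(G)=\frac{\mu(G)\tau(G)}{2K},\qquad
s(G)=\max_{i,j\in G}d(z_i,z_j).
\]
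Then $\mu(N)<2$, and we shall reach a contradiction by proving $\mu(N)\geq2$.

Each $w\in\C$ has a group $G$ with $d(w,z_i)<r(G)-3k/m$ for all $i\in G$. Call these groups \emph{active}. Every point $x$ of depth $6$ therefore has a \emph{witness}: an active group $G$ with $d(x,z_i)<r(G)$ for all $i\in G$. An active group satisfies
\begin{equation}\label{eq:basic}
s\leq2r,\qquad 0<r<\tau\leq1-s,\qquad \mu\geq\frac{2Kr}{1-s}.
\end{equation}
The points within $r(G)$ of some antipode of $G$ form a set of diameter at most $D(G)=2r(G)+s(G)$.

Choose active groups $G_1,G_2,\dots$ greedily, each maximising $r$ among those disjoint from the earlier ones. Write $r_j=r(G_j)$ and $s_j=s(G_j)$, and let $w_j\in\C$ be an outcome witnessed by $G_j$. The group $G_2$ exists, since a ballot of $G_1$ is at distance at least $\tau(G_1)>r_1$ from all antipodes of $G_1$.

If $r_1\leq1/9$, then $N$ $\frac19$-covers all points of depth $2$, and Lemmas~\ref{lem:track} and~\ref{lem:circle} give $\mu(N)\geq2$. So assume $r_1>1/9$, and put
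\[
\theta=\min\{r_2,1/9\},\qquad E(D)=\max\{D,\ D/2+2\theta\}.
\]
We abbreviate $E(D(G))$ to $E(G)$.

\begin{lemma}\label{lem:numbers}
Every active group satisfies the following.
\begin{enumerate}
\item[(a)] $\mu\geq3r+s-\frac19$, \ $\mu\geq3r+2s-\frac49$, \ and \ $\mu\geq2r+2s-\frac K2(1-r-\frac32s)$.
\item[(b)] If $r\geq\frac19$, then $\mu\geq2r+\frac s2+\frac19$ and $\mu\geq E+r-\frac19$.
\item[(c)] If $r=\theta$, then $\mu\geq E-(\frac19-\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $K/(1-s)+\lambda(1-s)\geq2\sqrt{K\lambda}$ for $\lambda>0$. So whenever $r\geq s/2$ and $\kappa\leq2K$,
\begin{equation}\label{eq:tangent}
\frac{2Kr}{1-s}\geq\kappa\Bigl(r-\frac s2\Bigr)+\lambda s-(\sqrt\lambda-\sqrt K)^2 .
\end{equation}
Take $(\kappa,\lambda)=(3,\frac52)$, $(3,\frac72)$ and $(2+\frac K2,3+K)$. The squares are $0.1083\ldots<\frac19$, $0.3829\ldots<\frac49$ and $0.78352\ldots<0.78376\ldots=\frac K2$. This gives (a).

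Since $(\frac13+\frac s2)(1-s)\leq\frac{25}{72}<\frac{2K}9$, the inequality $2Kr/(1-s)\geq2r+\frac s2+\frac19$ holds at $r=\frac19$, and hence for larger $r$. Together with the first inequality of (a), this gives (b).

For fixed $s$, the inequality $2Kr/(1-s)\geq4r+\frac s2-\frac19$ is affine in $r$. It holds at $r=s/2$ by \eqref{eq:tangent}, and at $r=\frac19$ as just shown. So it holds at $r=\theta$, where $E=3\theta+s/2$. This gives (c).
\end{proof}

\noindent
Call the instance \emph{exceptional} if
\begin{equation}\label{eq:exc}
s_1\geq2\theta,\qquad r_1+8\theta\leq1,\qquad r_1+\tfrac32s_1+4\theta\leq1 .
\end{equation}
In that case $\theta=r_2<1/9$, and we declare only $G_1$ \emph{heavy}. Otherwise the heavy groups are $G_1$, $G_2$ and all $G_j$ with $r_j>1/9$. A group with $r>1/9$ has weight above $1/3$, so there are at most five heavy groups. A member $i$ of a heavy group $G_j$ has \emph{reach} $h_i=r_j$. All other voters are \emph{light} and have reach $h_i=\theta$. A point $x$ is \emph{within reach} of $i$ if $d(x,z_i)\leq h_i$.

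\begin{definition}[Enclosures]
An \emph{enclosure} $(S,o,\rho)$ consists of a set of voters $S$, a point $o$ and a radius $\rho$ such that $d(o,z_i)+h_i\leq\rho$ for all $i\in S$. In addition, every heavy group must either be contained in $S$, or be disjoint from $S$ and have $r>1/9$.
A point $x$ of depth $6$ is \emph{fresh} if $d(x,z_i)\geq h_i$ for all $i\in S$. It is \emph{clear} if this also holds for all members of heavy groups.
\end{definition}

\noindent
A clear point is $\theta$-covered by the light voters outside $S$. Indeed, if its witness $G$ met a heavy group, and $G_j$ were the first such group, then $r(G)\leq r_j$, contradicting clearness. So $G$ consists of light voters, which gives $r(G)\leq\theta$, and then $G$ avoids $S$.

\begin{lemma}\label{lem:account}
Fix an enclosure and a $\theta$-track $f$ of fresh points on an interval. Suppose that $|t-t'|\leq d(f(t),f(t'))$ whenever neither point is clear. Then the track has length at most $\mu(N\setminus S)$.
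\end{lemma}

\begin{proof}
By Lemma~\ref{lem:track}, the clear points account for at most the weight of the light voters outside $S$. Every other point is within reach of a heavy group $G$ disjoint from $S$. The parameters of the non-clear points within reach of $G$ differ by at most $D(G)$, and $D(G)\leq\mu(G)$ by Lemma~\ref{lem:numbers}(b).
\end{proof}

\subsection{Leaving a Ball and Returning to It}

The next lemma turns one clear path from the ball to the opposite of its centre into a round trip.

\begin{lemma}\label{lem:return}
Let $(S,o,\rho)$ be an enclosure with $\bar o$ of depth $4$, and centre at $o$. Take a point $a$ of depth $1$, a set $W\subseteq a$ and a number $\sigma$ with
\[
|a|\leq\min\{\rho,1-8\theta\}\qquad\text{and}\qquad\sigma+\rho\geq2|a|+2\theta .
\]
Let $P$ be a continuous path from a point of measure at most $\sigma$ to $\bar o$ such that:
\begin{enumerate}
\item[(i)] $y\subseteq y'\cup W$ whenever $y\preceq y'$;
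\item[(ii)] $P$ is increasing from some point $c$ onwards, where $|c\cup W|=1-4\theta$ and $|c|>\sigma$;
\item[(iii)] all points of $P$ of measure greater than $\sigma$ are clear.
\end{enumerate}
Then $\mu(N\setminus S)\geq2-\sigma-\rho$.
\end{lemma}

\begin{proof}
Choose $v\preceq c\preceq v'$ on $P$, and an antipode $e$ at distance at most $\theta$ from both, so as to minimise $g=g'+g''$, where $g'=|v\setminus e|$ and $g''=|e\setminus v'|$. A choice exists because $c$ is clear. Let $Q$ be a segment from $\bar o$ to $\bar e$ followed by a segment from $\bar e$ to $a$. We assign points to parameters as follows.
\begin{itemize}
\item To $t\in(\sigma,|c|)$, a point of $P$ before $c$ of measure $t$.
\item To $t\in[|c|,|c|+2g]$, the point $c$.
\item To $t\in(|c|+2g,1+2g]$, a point of $P$ after $c$ of measure $t-2g$.
\item To $t\in(1+2g,2-\rho)$, if there are such $t$, a point of $Q$ of measure $2+2g'-t$.
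\end{itemize}
The points from $P$ are clear. Those from $Q$ have measure above $\rho$, so they are fresh, and their parameter differences are at most their distances. By Lemma~\ref{lem:account} it suffices to show that this is a $\theta$-track. For two points of $P$ the condition follows from \eqref{eq:id} and minimality of $g$. So take $y\in P$ and $y'\in Q$.

Suppose that $y'$ is on the first segment, so that $y'\supseteq\bar e$. If $y\preceq v'$, then $y'\setminus y$ contains the complement of $e\cup v'\cup W$. Since
\[
|e\cup v'\cup W|\leq|v\cup W|+|e\setminus v|+|v'\setminus e|\leq1-2\theta,
\]
we get $d(y,y')\geq2\theta$. If $y$ comes after $v'$, then $\bar y\cap\bar y'\subseteq e\setminus v'$. Hence $d(y,y')\geq2-|y|-|y'|-2g''$, which is the difference of their parameters.

Suppose that $y'$ is on the second segment, so that $y'\cap e\subseteq a$. If $y\succeq v$, then $y\setminus y'$ contains $(v\cap e)\setminus a$. This set has measure at least
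\[
|v'\setminus a|-2\theta\geq|c\cup W|-|a|-2\theta\geq2\theta .
\]
If $y\preceq v$, then $y\cap y'\subseteq a\cup(v\setminus e)$. As $|y|>\sigma$ and $|y'|>\rho+2g'$, we get $d(y,y')\geq\sigma+\rho-2|a|\geq2\theta$.
\end{proof}

\subsection{Merging Two Balls}

We next merge two balls that are joined by a covered segment. The voters who cover the segment pay for its length, and they end up enclosed as well.

\begin{lemma}\label{lem:merge}
Let $\Gamma$ be a segment of length $\ell$ from $x_1$ to $x_2$. If $\ell>0$, let $F$ be a set of voters that $\theta$-covers every point of $\Gamma$ and whose antipodes lie within $\theta$ of $\Gamma$. If $\ell=0$, let $F=\emptyset$. For $j=1,2$, take a point $o_j$ and numbers $\rho_j,\lambda_j$ with $d(o_j,x_j)\leq\lambda_j$ and $D_j=\rho_j+\lambda_j\geq2\theta$. Suppose that $o_2$ is an antipode, that $\bar o_1$ has depth $q$, and that
\[
B\geq\max\{E(D_1)+E(D_2),\ 2\rho_1,\ 2\rho_2\}.
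\]
Then there are $o$ and $\rho$, with $\bar o$ of depth $q+1$ and $B\leq2\rho\leq B+\mu(F)$, such that
\[
d(o,o_j)+\rho_j\leq\rho\quad(j=1,2)\qquad\text{and}\qquad d(o,z_i)+\theta\leq\rho\quad(i\in F).
\]
\end{lemma}

\begin{proof}
The point $o$ will lie on a segment from an antipode to $o_1$ or $o_2$. Taking the complement of a segment from Lemma~\ref{lem:segment} ensures the claim about depth. If $\ell=0$, put $\rho=B/2$. Then $d(o_1,o_2)\leq(\rho-\rho_1)+(\rho-\rho_2)$, so a suitable $o$ lies between $o_1$ and $o_2$.

Let $\ell>0$. The hypotheses give $B\geq6\theta$, $B-D_j\geq3\theta$ and $2B-D_1-D_2\geq8\theta$. So if $\ell>\theta$, there is a $t_0\in[0,\ell]$ with
\[
-(B-D_2-4\theta)\leq2t_0-\ell\leq B-D_1-4\theta .
\]
If $\ell\leq\theta$, take any $t_0\in[0,\ell]$. Choose $t\leq t_0\leq t'$, and an antipode $e$ at distance at most $\theta$ from $\Gamma(t)$ and $\Gamma(t')$, so as to minimise $L=p_1+p_2$, where
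\[
p_1=t+d(\Gamma(t),e),\qquad p_2=\ell-t'+d(e,\Gamma(t')).
\]
By minimality, $\Gamma$ with a pause of length $L-\ell$ at $t_0$ is a $\theta$-track. Hence $L\leq\mu(F)$, and we put $\rho=(B+L)/2$. We also have
\begin{equation}\label{eq:balance}
p_1-p_2\leq B-D_1-2\theta,\qquad p_2-p_1\leq B-D_2-2\theta .
\end{equation}
For $\ell>\theta$ this follows from $p_1-p_2\leq2(t_0+\theta)-\ell$ and its mirror image. For $\ell\leq\theta$ it follows from $|p_1-p_2|\leq\ell$.

Put $\Delta_j=p_j+D_j-\rho$, so that $\Delta_1+\Delta_2\leq0$. The remaining estimates are symmetric, so assume $\Delta_2\leq0$, and let $\Delta=\max\{\Delta_1,0\}$. Obtain $o$ by moving a distance $\Delta$ from $e$ towards $o_1$, stopping if $o_1$ is reached. Since $d(e,o_j)\leq p_j+\lambda_j$, we have
\[
d(o,o_1)\leq\max\{0,p_1+\lambda_1-\Delta\}\leq\rho-\rho_1,\qquad
d(o,o_2)\leq\Delta+p_2+\lambda_2\leq\rho-\rho_2 .
\]

It remains to show that $\Gamma$ lies within $\rho-2\theta$ of $o$. Its points after $\Gamma(t')$ are within $\Delta+p_2\leq\rho-D_2\leq\rho-2\theta$. Its points before $\Gamma(t)$ are within $\Delta+p_1$. This is at most $\rho-D_1$ if $\Delta=0$, and otherwise it equals $2p_1+D_1-\rho\leq\rho-2\theta$, by \eqref{eq:balance}. A point in between differs from $e$ only where $\Gamma(t)$ or $\Gamma(t')$ does, so it is within $\Delta+\theta+\min\{p_1,p_2\}$ of $o$. If $\Delta=0$, this is at most $\theta+L/2\leq\rho-2\theta$, as $B\geq6\theta$. Otherwise it is at most $\theta+L+D_1-\rho\leq\rho-2\theta$, as $B-D_1\geq3\theta$.
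\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\mu(N)\geq2$. Write $r=r_1$ and $s=s_1$.

\medskip\noindent\textbf{The exceptional case.}
Suppose that \eqref{eq:exc} holds. Take an antipode $z$ of $G_1$ and a segment $\Gamma$ from $w_1$ to the ballot $\bar z$. Let $x$ be its last point within reach of $G_1$, and let $o$ be an antipode of $G_1$ with $d(x,o)\leq r$. As $\bar z$ is out of reach of $G_1$, continuity gives $d(x,z)\geq r$. The triple $(G_1,o,r+s)$ is an enclosure, and we centre at $o$.

Let $x'$ be the first point of $\Gamma$ after $x$ with $|x'|=r+s$, or $x'=\bar z$ if there is none. Let $P$ follow $\Gamma$ from $x$ to $x'$ and then a segment to $\bar o$. All points of $P$ are clear. On $\Gamma$ this holds by the choice of $x$. On the last segment, either all points have measure at least $r+s$, or they lie between two ballots of $G_1$ and are thus at distance at least $\tau(G_1)>r$ from its antipodes.

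The set $W=x\setminus x'$ is contained in $x\cap z$, so $|W|\leq(|x|+|z|-d(x,z))/2\leq s/2$. Hence $|x'\cup W|\leq r+\frac32s\leq1-4\theta$. The last segment therefore contains a point $c$ with $|c\cup W|=1-4\theta$, and $|c|\geq r+s>r$. By \eqref{eq:exc}, Lemma~\ref{lem:return} applies with $a=x$ and $\sigma=r$. It gives $\mu(N\setminus G_1)\geq2-(2r+s)$, while $\mu(G_1)\geq2r+s$ by Lemma~\ref{lem:numbers}(b).

\medskip\noindent\textbf{The first merge.}
Now suppose that \eqref{eq:exc} fails, and put $\eta=\max\{0,r+8\theta-1\}$. We construct an enclosure $(S,o,\rho)$ with
\begin{equation}\label{eq:inv}
G_1\subseteq S,\qquad\mu(S)\geq2\rho+\eta,\qquad\rho\geq\max\{3\theta,r\}.
\end{equation}
On a segment from $w_1$ to $w_2$, let $x_1$ be the last point within reach of $G_1$. Let $x_2\succeq x_1$ be the first point within reach of another heavy group $G_j$. Let $o_1$ and $o_2$ be antipodes of these groups that reach $x_1$ and $x_2$. If $x_1\neq x_2$, then the part from $x_1$ to $x_2$ keeps distance at least $h_i$ from every heavy voter's antipode $z_i$. It is thus $\theta$-covered by the set $F$ of light voters with antipodes within $\theta$ of it. We apply Lemma~\ref{lem:merge} with
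\[
(\lambda_1,\rho_1)=(r,r+s),\qquad(\lambda_2,\rho_2)=(r_j,r_j+s_j),\qquad B=\mu(G_1)+\mu(G_j)-\eta .
\]

To check its hypothesis, note that $\mu(G_j)\geq2K\theta$, and that $\mu(G_j)\geq E(G_j)-(\frac19-\theta)$ by Lemma~\ref{lem:numbers}(b) or (c). It suffices to show
\begin{equation}\label{eq:need}
\mu(G_1)\geq E(G_1)+\eta+(\tfrac19-\theta)\qquad\text{and}\qquad B\geq2r+2s .
\end{equation}
Indeed, the first inequality gives $B\geq E(G_1)+E(G_j)$, which is at least $2r+D(G_j)\geq2\rho_2$. There are three cases.
\begin{itemize}
\item Suppose $\eta>0$. Then $r-\frac19=\eta+8(\frac19-\theta)$, so Lemma~\ref{lem:numbers}(b) gives the first inequality. Also $B\geq\mu(G_1)+3\theta-\eta\geq\mu(G_1)-r+\frac49\geq2r+2s$, by Lemma~\ref{lem:numbers}(a).
\item Suppose $\eta=0$ and $s<2\theta$. Then $E(G_1)\leq2r+\frac s2+\theta$, so Lemma~\ref{lem:numbers}(b) gives the first inequality. Hence $B\geq D(G_1)+2\theta\geq2r+2s$.
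\item Suppose $\eta=0$ and $r+\frac32s+4\theta>1$. As $s\leq2r$, we get $r+\theta>\frac14$, so $r-\frac19>\frac19-\theta$, and Lemma~\ref{lem:numbers}(b) gives the first inequality. Also $B\geq\mu(G_1)+\frac K2(1-r-\frac32s)\geq2r+2s$, by Lemma~\ref{lem:numbers}(a).
\end{itemize}
So \eqref{eq:need} holds, and we obtain $o$ and $\rho$ satisfying \eqref{eq:inv} for $S=G_1\cup G_j\cup F$. This is an enclosure: if $r_2\leq1/9$ then $j=2$ and $S$ contains both heavy groups, and otherwise every heavy group has $r>1/9$.

\medskip\noindent\textbf{Further merges.}
Given an enclosure with \eqref{eq:inv}, we have $\rho<1$. Take a segment from $w_1$ to $\bar o$, and let $x$ be its last point within reach of $S$. Let $P$ be the part from $x$ to $\bar o$, all of whose points are fresh.

Suppose that $P$ comes within reach of a heavy group outside $S$. Let $x_2$ be the first such point, reached by an antipode $o_2$ of $G_j$. Apply Lemma~\ref{lem:merge} to the part of $P$ from $x$ to $x_2$, with
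\[
o_1=o,\qquad\lambda_1=\rho_1=\rho,\qquad(\lambda_2,\rho_2)=(r_j,r_j+s_j),\qquad B=2\rho+\mu(G_j).
\]
If this part has positive length, it is clear, and $F$ consists of the light voters outside $S$ with antipodes within $\theta$ of it. The hypothesis holds because $E(2\rho)=2\rho$, $\mu(G_j)\geq E(G_j)$ and $2\rho\geq2r\geq s_j$. We obtain an enclosure of $S\cup G_j\cup F$ that again satisfies \eqref{eq:inv}.

As there are at most five heavy groups, this stops after at most four merges in total. At that stage $\bar o$ has depth $4$ and all of $P$ is clear. Centre at $o$, so that $P$ is increasing and $|x|\leq\rho$.

\medskip\noindent\textbf{Case $\rho<1-4\theta$.}
Since $\bar o$ is clear, it is within $\theta$ of an antipode. So there is a ballot $a$ with $|a|\leq\theta$. Lemma~\ref{lem:return} applies with $W=\emptyset$ and $\sigma=\rho$, and gives $\mu(N\setminus S)\geq2-2\rho$. With \eqref{eq:inv} we get $\mu(N)\geq2$.

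\medskip\noindent\textbf{Case $\rho\geq1-4\theta$.}
Take $i\in S$ with $d(x,z_i)\leq h_i$. Continue $P$ along a segment from $\bar o$ towards the ballot $\bar z_i$, stopping early if the measure drops to $\rho$. All points visited are fresh. Their distance from $z_i$ starts at no more than $h_i$ and ends at $\min\{1,\,2-\rho-|z_i|\}$. Choosing one point for each distance in between gives a track to which Lemma~\ref{lem:account} applies. Since $h_i\leq r$ and $|z_i|+h_i\leq\rho$, we obtain
\[
\mu(N\setminus S)\geq\min\{1-r,\ 2-2\rho\}.
\]
By \eqref{eq:inv}, $\mu(S)\geq2\rho$ and $\mu(S)\geq2-8\theta+\eta\geq1+r$. So $\mu(N)\geq2$ once more, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For binary issues and consistent ballots, we determined the worst-case cost of constraints for agreement-EJR. It consists of the factor $(11-\sqrt{61})/5$ and an additive term linear in the size of the steps between feasible outcomes.

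Several questions remain open. Our proof selects groups by maximising over all violations, and it would be valuable to have a natural polynomial-time rule with the same guarantee, especially for succinctly represented constraints. For the deviation-based axiom we know only that the best factor lies between $\alpha^*$ and $8/9$. We have not optimised the additive term. Finally, our argument uses the fact that a binary ballot has a unique opposite, and we do not know whether graded constraints admit a constant factor when issues have three or more alternatives.

\end{document}
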